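\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate,hyperref}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\def\E{{\mathbb E}}
\def\R{{\mathbb R}}
\def\Z{{\mathbb Z}}
\def\A{{\mathcal A}}
\def\V{{\mathcal V}}
\def\one{{\mathbf 1}}
\DeclareMathOperator{\Div}{div}
\DeclareMathOperator{\abs}{abs}
\DeclareMathOperator{\Law}{Law}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\sech}{sech}

\title[Delocalization of bias without mixing]{Delocalization of bias without mixing: Langevin Monte Carlo for ferromagnetic targets at every temperature}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

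\begin{abstract}
Low-dimensional marginals of the unadjusted Langevin algorithm can have a bias that does not grow with the ambient dimension. Existing proofs of this delocalization effect rely on fast mixing, and so stop short of phase transitions and metastability. We show that ferromagnetic targets need no mixing assumption. On any interaction graph and at any temperature, the stationary law with step size $h$ lies, in the stochastic order, between two tilts of the target by external fields of strength $\pm Ch$, where $C$ is dimension-free. The marginal bias, in Wasserstein distance and in relative entropy, is therefore controlled by an equilibrium response function. When the interaction forces are bounded and satisfy a decay condition, any given $k$ coordinates have bias $O(kh)$ for most values of the external field, even if the spectral gap is exponentially small. For a family of continuous Ising models we prove a matching lower bound. On the square lattice, the bias of one coordinate is $O(h)$ above the critical temperature, has exact order $h^{1/15}$ at the critical temperature, and fails to vanish uniformly in the volume below it.
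\end{abstract}

\maketitle

\section{Introduction}

To sample from a density $\pi\propto e^{-V}$ on $\R^n$, Langevin Monte Carlo (LMC) runs the Markov chain
\begin{equation}\label{eq:LMC}
X_{(k+1)h}=X_{kh}-h\nabla V(X_{kh})+\sqrt{2h}\,\xi_k ,
\end{equation}
with step size $h>0$ and independent standard Gaussian vectors $\xi_k$. The stationary law $\pi_h$ of this chain differs from $\pi$, and at fixed $h$ the distance between the two typically grows with $n$.

Chen, Cheng, Niles-Weed and Weare \cite{CCNW} found that marginals can behave much better, an effect they named \emph{delocalization of bias}. Write $\rho^u$ for the marginal of a measure $\rho$ on the coordinates $u\subset[n]=\{1,\dots,n\}$, and $H$ for relative entropy. Lacker and Zhou \cite{LZ} proved the dimension-free bound
\begin{equation}\label{eq:LZ}
H(\pi_h^u\,|\,\pi^u)\le Ch|u|,\qquad u\subset[n].
\end{equation}
They assume a log-Sobolev inequality, transport inequalities for conditional laws, and either slow growth of the interaction graph or weakness of the interactions.

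Both papers balance the error made in one step against the rate at which the dynamics forgets it. For large physical systems, which motivated the question, this rate often vanishes as $n\to\infty$. It does so at a critical point, and it is exponentially small in the presence of a metastable phase. One would like to know whether delocalization is a by-product of fast mixing and, if it is not, what decides whether it holds.

We address this question for ferromagnetic targets, with three conclusions.
\begin{enumerate}
\item Discretization moves the target no further than an external field of strength $O(h)$ does. The marginal bias is thus bounded by an \emph{equilibrium} response. This requires no functional inequality, no condition on the growth of the graph, and no smallness of the interactions.
\item Delocalization at the optimal Wasserstein rate $h$ is generic, because a monotone response function cannot be steep at many values of the field.
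\item Discretization can really produce a field of order $h$. As a result, the order of accuracy of LMC at a critical point can be a critical exponent, and delocalization can fail on a lattice at phase coexistence.
\end{enumerate}

\subsection{Main results for ferromagnetic interactions}

We write $\langle\rho,f\rangle=\int f\,d\rho$. The Euclidean and supremum norms are $|\cdot|$ and $|\cdot|_\infty$. The Wasserstein distance $W_1$ is always taken with the cost $\sum_i|x_i-y_i|$, so it dominates its Euclidean version. We write $\mu\preceq\nu$ if $\langle\mu,f\rangle\le\langle\nu,f\rangle$ for every bounded measurable $f$ that is nondecreasing in each coordinate.

Let $V\in C^3(\R^n)$, $a>0$ and $\beta\ge1$. Our assumptions are the following.
\begin{enumerate}
\item[(F.1)] Ferromagnetic interactions: $\partial_{ij}V\le0$ whenever $i\ne j$.
\item[(F.2)] Smoothness: $|\partial_{ij}V|\le K_{ij}$ for a constant symmetric matrix $K$ whose rows sum to $\beta$, and $\sum_{j,k}|\partial_{ijk}V|\le\beta$ for each $i$.
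\item[(F.3)] Confinement: $V(x)=\frac12x\cdot Ax+W(x)$, where $|\nabla W|_\infty\le\beta$ and $A$ is a symmetric matrix with $A_{ii}-\sum_{j\ne i}|A_{ij}|\ge a$ for each $i$.
\end{enumerate}
Some statements take a simpler form under one more condition.
\begin{enumerate}
\item[(F.4)] Bounded interaction forces: $A=I$, and $|\nabla^2W(x)x|_\infty\le\beta$ for all $x$.
\end{enumerate}
The ratio $\beta/a$ may be arbitrarily large. A basic example is
\begin{equation}\label{eq:pair}
V(x)=\sum_i\Big(\frac{x_i^2}2+U_i(x_i)\Big)+\sum_{i<j}J_{ij}\,\phi(x_i-x_j).
\end{equation}
Here $(J_{ij})$ is a symmetric nonnegative matrix with bounded row sums, sparse or dense. The $U_i$ have uniformly bounded derivatives of orders one to three, and may create deep wells. Then (F.1--3) hold for $\phi(s)=s^2$ and for $\phi(s)=\sqrt{1+s^2}$. In the second case (F.4) holds too, provided $sU_i''(s)$ is uniformly bounded.

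To describe the external field, define the symmetric stochastic matrix $Q$ and the function $\Psi$ by
\[
Q=\sum_{k\ge0}2^{-k-1}(K/\beta)^k,\qquad
\Psi(x)=\sum_{i,j}Q_{ij}(x_i+x_j)\sqrt{1+x_i^2+x_j^2}.
\]
The function $\Psi$ is increasing in every coordinate. We treat two cases in parallel:
\begin{equation}\label{eq:cases}
\begin{array}{lll}
\text{general case, under (F.1--3):}&\Phi=\Psi,&\lambda=1;\\[2pt]
\text{bounded-force case, under (F.1--4):}&\Phi(x)=\sum_ix_i,&\lambda=(1-h/2)^{-1/2}.
\end{array}
\end{equation}
In both, $\mu_\epsilon$ denotes the probability measure proportional to $e^{\epsilon\Phi}\pi$.

\begin{theorem}\label{th:comparison}
In either case of \eqref{eq:cases}, there are $C_0,h^*>0$, depending only on $(a,\beta)$, such that for $0<h\le h^*$ and $X\sim\pi_h$,
\[
\mu_{-C_0h}\preceq\Law(X/\lambda)\preceq\mu_{C_0h}.
\]
In the general case, $C_0=48\beta^2$ and $h^*=a/(1440\beta^2)$ are admissible.
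\end{theorem}

The factor $\lambda$ is the exact dilation that LMC applies to a standard Gaussian target. To pass to marginals, set $\varphi(s)=s+s|s|$ and define the \emph{response} of coordinate $j$ by
\[
\omega_j(\epsilon)=\langle\mu_\epsilon-\mu_{-\epsilon},\varphi(x_j)\rangle .
\]

\begin{theorem}\label{th:marginals}
In the setting of Theorem \ref{th:comparison}, there is $C=C(a,\beta)$ such that for every $u\subset[n]$,
\[
W_1(\pi_h^u,\pi^u)+H(\pi_h^u\,|\,\pi^u)\le C\sum_{i\in u}\Big(h+\sum_jQ_{ij}\,\omega_j(C_0h)\Big)\le C|u|\Big(h+\max_j\omega_j(C_0h)\Big).
\]
\end{theorem}

In particular, \eqref{eq:LZ} holds as soon as the susceptibility is bounded, in the sense that $\omega_j(\epsilon)\le\chi\epsilon$. The Wasserstein bias is then $O(h|u|)$, which is optimal already for Gaussians.

The next theorem makes no assumption on the response. For $b\in[-1,1]$, let $\pi[b]$ and $\pi_h[b]$ be the target and the stationary law of LMC for the potential $V(x)-b\sum_ix_i$.

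\begin{theorem}\label{th:generic}
There are $C,h^*>0$, depending only on $(a,\beta)$, with the following properties.
\begin{enumerate}[(i)]
\item Assume (F.1--4). For each $u\subset[n]$ and $\delta\in(0,1)$, all $b\in[-1,1]$ outside a set of Lebesgue measure at most $\delta$ satisfy
\[
W_1(\pi_h^u[b],\pi^u[b])+H(\pi_h^u[b]\,|\,\pi^u[b])\le\frac{C}{\delta}\,h|u|\qquad\text{for all }0<h\le h^*.
\]
\item Assume (F.1--3), and suppose $V$ is invariant under a transitive group of permutations of the coordinates. Let $m(b)=\langle\pi[b],x_1\rangle$. Then for all $u\subset[n]$, $\delta\in(0,1)$ and $0<h\le h^*$,
\begin{gather*}
\int_{-1}^1W_1(\pi_h^u[b],\pi^u[b])\,db\le Ch|u|,\\
W_1(\pi_h^u,\pi^u)\le|u|\big(2m(\delta)-2m(-\delta)+Ch/\delta\big).
\end{gather*}
\end{enumerate}
\end{theorem}

No useful spectral gap is implied by these hypotheses. For instance, let $\bar x=\frac1n\sum_ix_i$ and $V(x)=\frac12|x|^2-n\log\cosh(2\bar x)$. Then (F.1--4) hold uniformly in $n$. Under $\pi[b]$, the density of $\bar x$ is proportional to $\exp(-n(s^2/2-\log\cosh2s-bs))$. It has two wells for every $|b|\le1$, so the gap is exponentially small throughout.

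Part (ii) covers translation-invariant models \eqref{eq:pair} on discrete tori, including quadratic couplings. Their local bias tends to zero with $h$, uniformly in the volume, whenever the magnetizations $m$ are equicontinuous at $0$. In other words, only a first-order transition can obstruct delocalization for these models.

\subsection{Main results for Ising targets}

We now show that the response is the correct quantity. Let $(\V,\mathcal E)$ be a finite graph with degrees at most $D$, and let $J>0$ and $g\in\R$. Let $\sigma\in\{\pm1\}^\V$ have the Ising law proportional to
\[
\exp\Big(J\sum_{vv'\in\mathcal E}\sigma_v\sigma_{v'}+g\sum_v\sigma_v\Big),
\]
and put $m_v(g)=\E\sigma_v$. Fix $r\in C_c^\infty(\R)$ with $|r|\le1$, and define the probability densities
\[
q_\pm(s)=Z_\pm^{-1}\exp\big(-(s\mp1)^2/2-r(s)\big).
\]
Given $\sigma$, draw independently $x_v\sim q_{\sigma_v}$ for each vertex and $x_e\sim N(\sqrt J(\sigma_v+\sigma_{v'}),1)$ for each edge $e=vv'$. The \emph{Ising target} $\pi$ is the law of $x\in\R^n$, where $n=|\V|+|\mathcal E|$.

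The terms $\sigma_v\sigma_{v'}$ cancel in the joint density. Summing over $\sigma$ therefore gives
\begin{equation}\label{eq:Ising}
V(x)=\frac{|x|^2}2+\sum_vr(x_v)-\sum_v\log\cosh(g+\kappa+z_v),\qquad z_v=x_v+\sqrt J\sum_{e\ni v}x_e,
\end{equation}
where $\kappa=\frac12\log(Z_-/Z_+)$. This potential satisfies (F.1--4) with constants depending only on $(J,D,g,r)$. For $r=0$ it is a Hubbard--Stratonovich transform, of the kind used to apply gradient-based samplers to discrete models \cite{ZGSS}. The choice of $r$ has no effect on the law of the spins.

\begin{theorem}\label{th:Ising}
The following hold for $0<h\le h^*$, with $c,C,h^*>0$ depending only on $(J,D,g,r)$.
\begin{enumerate}[(i)]
\item For every $r$ and every $u\subset[n]$,
\[
W_1(\pi_h^u,\pi^u)+H(\pi_h^u\,|\,\pi^u)\le C|u|\Big(h+\max_v\big[m_v(g+Ch)-m_v(g-Ch)\big]\Big).
\]
If $g\ne0$, the left-hand side is at most $Ch|u|$.
\item There is a choice of $r$, depending only on $(J,D)$, such that for every vertex $v$,
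\[
\langle\pi_h-\pi,x_v\rangle\ge c\,\big[m_v(g+h)-m_v(g)\big]-Ch .
\]
\end{enumerate}
\end{theorem}

On a lattice this gives a phase diagram for the algorithm. Let $J_c$ be the critical coupling of $\Z^d$, $d\ge2$, and let $M(b)$ be the infinite-volume Ising magnetization in a field $b>0$.

\begin{corollary}\label{co:lattice}
Take $g=0$, and take $r$ from Theorem \ref{th:Ising}(ii) with $D=2d$. Let $\mathcal B(h)$ be the supremum of $W_1(\pi_h^{\{i\}},\pi^{\{i\}})$ over all boxes $\V=\{-L,\dots,L\}^d$ and all coordinates $i$. Then, for small $h$,
\[
cM(h)-Ch\le\mathcal B(h)\le CM(h).
\]
Consequently, as $h\downarrow0$:
\begin{enumerate}[(i)]
\item If $J<J_c$, then $\mathcal B(h)=O(h)$.
\item If $J=J_c$, then $\mathcal B(h)\to0$. Moreover, $\mathcal B(h)\asymp h^{1/15}$ for $d=2$, and $\mathcal B(h)=h^{1/3+o(1)}$ for $d\ge4$.
\item If $J>J_c$, then $\liminf\mathcal B(h)>0$.
\end{enumerate}
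\end{corollary}

The potentials here are smooth and of finite range, so the exponent $1/15$ is a purely collective effect. In case (iii), delocalization fails on a graph of polynomial growth. Remark \ref{re:nh} shows that under long-range order the bias of one coordinate has order $\min(1,nh)$. The step size must then be of order $1/n$ even for a single coordinate.

When mixing is slow, one may worry that $\pi_h$ is never reached. In a positive field, however, a product initialization gives accurate marginals after a dimension-free number of steps. There is no restriction on $J$, and the graph may be an expander.

\begin{theorem}\label{th:dynamic}
Let $r=0$ and $g>0$. Start LMC from $N(x^*,(1-h/2)^{-1}I)$, where $x^*_v=1$ and $x^*_e=2\sqrt J$, and let $\rho_k$ be the law of $X_{kh}$. There are $C,h^*>0$ depending only on $(J,D,g)$, and for each $h\le h^*$ an integer $k_0$ depending only on $(J,D,g,h)$, such that
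\[
W_1(\rho_k^u,\pi^u)\le Ch|u|\qquad\text{for all }k\ge k_0,\ u\subset[n].
\]
\end{theorem}

\subsection{Related literature and methods}

The closest works are \cite{CCNW,LZ}. Delocalization has since been established for Hamiltonian and underdamped samplers with weak or sparse interactions \cite{CCNW2}. Chen, Pedrotti and Whalley \cite{CPW} study a rotation-invariant version for strongly log-concave ridge-separable targets, and find regimes where it holds and regimes where it fails. Global Wasserstein bounds of order $h$ appear in \cite{DE,PW}. All of these bounds depend on a convergence rate for the dynamics, and we know of no earlier dimension-free rate at a critical point or in a metastable regime. The counterexamples in \cite{CCNW,CPW} use dense interactions, whereas ours lives on $\Z^2$.

Our method is order-theoretic. Comparing attractive spin systems by comparing their rates is classical \cite[Chapter III]{Liggett}, as is the use of sub- and supersolutions for monotone numerical schemes \cite{BS}. The obstacle here is that the Euler chain and the diffusion are not ordered pathwise. Their one-step discrepancy has size $h^{3/2}$ and either sign, while a field of strength $h$ moves a coordinate by only $h^2$ per step. We compare laws instead. We join a tilted target to its image under one LMC step by a curve of measures, and show that this curve has a velocity whose coordinates all have the same sign.

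The curve is a variant of the interpolation of Vempala and Wibisono \cite{VW}. Integration by parts along that interpolation was used to gain an order in $h$ in \cite{MFWB}. The entropy bound uses a coordinatewise version of coupling by change of measure \cite{ATW}; see also \cite{AC}.

The lower bound is guided by the first-order expansion of $\pi_h$ \cite{TT}, known in lattice field theory as the effective action of the Langevin algorithm \cite{Batrouni}. Near a phase transition, the resulting expansion of expectations is not uniform in the volume. Proposition \ref{pr:second} replaces it with an exact inequality in the stochastic order.

\subsection{On the scope of the results}

Assumption (F.1) is essential to our proofs, so our hypotheses do not contain those of \cite{LZ}. We do not claim that the order $h$ in relative entropy is optimal, and we give no useful bound on $k_0$ as a function of $h$. The lower bound uses a function $r$ that is not even. For $r=g=0$, symmetry prevents LMC from generating a field, and we have not determined the true order of the bias when $J\ge J_c$.

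\subsection{Organization of the paper}

Section \ref{se:first} develops a criterion for comparison with $\pi_h$. Section \ref{se:comparison} applies it to prove Theorem \ref{th:comparison}. Theorems \ref{th:marginals} and \ref{th:generic} are proved in Section \ref{se:marginals}, and the results on Ising targets in Section \ref{se:Ising}.

\section{First steps of the proof}\label{se:first}

Assume (F.1--3) and $h\le1/\beta$. Until Section \ref{se:Ising}, the constant $C$ and implied constants depend only on $(a,\beta)$. Inequalities between vectors or matrices are entrywise, $\abs(\cdot)$ is the entrywise absolute value, and $\one=(1,\dots,1)$. For a vector field $F$ and a matrix field $R$, we set
\[
(\nabla F)_{ij}=\partial_jF_i,\qquad(\Div R)_i=\sum_j\partial_jR_{ji}.
\]

We use two standard facts about the stochastic order.
\begin{enumerate}
\item[(O.1)] We have $\mu\preceq\nu$ if and only if there is a coupling $X\sim\mu$, $Y\sim\nu$ with $X\le Y$. The order is preserved by weak limits \cite{KKO}. By Gaussian smoothing, it therefore suffices to test smooth bounded nondecreasing functions with bounded derivatives.
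\item[(O.2)] If $\mu\propto e^{-U}$ and $\partial_{ij}U\le0$ for $i\ne j$, then bounded nondecreasing functions are nonnegatively correlated under $\mu$. This is the FKG inequality \cite{KR}. By truncation, $\mu\preceq\nu$ whenever $d\nu/d\mu$ is nondecreasing, and $\nu\preceq\mu$ whenever it is nonincreasing.
\end{enumerate}

Let $T(x)=x-h\nabla V(x)$, and let $P$ be the transition kernel of \eqref{eq:LMC}.

\begin{lemma}\label{le:monotone}
The kernel $P$ preserves $\preceq$ and has a unique invariant law $\pi_h$. If $\mu$ has a finite second moment, then $\mu P^k\to\pi_h$ weakly and with convergence of means. If also $\mu P\preceq\mu$, then $\pi_h\preceq\mu P^k\preceq\mu$ for all $k$. The same holds with the order reversed.
\end{lemma}

\begin{proof}
By (F.1) and $h\le1/\beta$, the matrix $\nabla T=I-h\nabla^2V$ has nonnegative entries. Thus $T$ is nondecreasing, and $P$ preserves the order.

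Since $A_{ij}=\lim_{s\to\infty}\partial_iV(se_j)/s$, we have $|A_{ij}|\le K_{ij}$. The spectrum of $A$ therefore lies in $[a,\beta]$, and
\[
|T(x)|\le(1-ah)|x|+h\beta\sqrt n .
\]
Hence $1+|x|^2$ satisfies a geometric drift condition. The transition density is continuous and positive, so existence, uniqueness and convergence follow from the geometric ergodic theorem \cite[Chapter 15]{MT}. Finally, $\mu P\preceq\mu$ makes the sequence $\mu P^k$ decreasing, and we pass to the limit.
\end{proof}

The function $\Psi$ was chosen so that its gradient is comparable to the weight
\[
w_i(x)=\sum_jQ_{ij}\sqrt{1+x_j^2}\ \ge1 .
\]

\begin{lemma}\label{le:weights}
We have
\begin{equation}\label{eq:weights}
KQ\le2\beta Q,\qquad Kw\le2\beta w,\qquad\abs(\nabla V)\le5\beta w,\qquad w\le\nabla\Psi\le15w .
\end{equation}
Moreover, if $|b|\le2$ and $|\epsilon|\le a/30$, then the probability measure proportional to $\exp(-V+b\sum_ix_i+\epsilon\Psi)$ is well defined and satisfies $\max_i\E x_i^2\le C$.
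\end{lemma}

\begin{proof}
The first two bounds follow from $KQ=2\beta(Q-I/2)$. Since $Q\ge I/2$, we have $\sqrt{1+x_i^2}\le2w_i$. Thus $\abs(\nabla V)\le\beta\one+K\abs(x)\le5\beta w$.

Next, put $\varrho=\sqrt{1+s^2+t^2}$. Then
\[
\partial_s\big((s+t)\varrho\big)=\frac{1+2s^2+st+t^2}{\varrho}\in\Big[\frac\varrho2,\frac{5\varrho}2\Big].
\]
By symmetry of $Q$, the derivative $\partial_i\Psi$ lies between $\sum_jQ_{ij}(1+x_i^2+x_j^2)^{1/2}$ and five times this sum. The sum lies in $[w_i,3w_i]$, which proves \eqref{eq:weights}.

Let $U=V-b\sum_ix_i-\epsilon\Psi$. Since $|\Psi|\le\sqrt2(n+2|x|^2)$, the function $U$ grows quadratically. Choose $i$ to maximize $s^2=\E x_i^2$. Integration by parts and Cauchy--Schwarz give
\[
1=\E[x_i\partial_iU]\ge as^2-(\beta+2)s-15|\epsilon|s(1+s)\ge\frac a2s^2-\Big(\beta+2+\frac a2\Big)s .
\]
This bounds $s$.
\end{proof}

The next proposition is the main tool. It reduces comparison with $\pi_h$ to checking the sign of an explicit vector field.

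\begin{proposition}\label{pr:criterion}
Let $Y$ have density proportional to $e^{-U}$, where $U\in C^1$ grows at least quadratically and $\nabla U$ grows at most linearly. Let $F_t:\R^n\to\R^n$, $0\le t\le h$, be $C^1$ in $t$ and $C^2$ in space. Suppose that, uniformly in $t$, the time derivative $\dot F_t$ grows at most linearly, and that $\nabla F_t$, $R_t=(\nabla F_t)^{-1}$ and the second derivatives of $F_t$ are bounded. Let $\tau\in C^1[0,h]$ be nonnegative, with $\tau(0)=0$ and $\tau(h)=h$. Set $\mu=\Law(F_0(Y))$ and
\begin{equation}\label{eq:velocity}
\Theta_t=\dot F_t+\dot\tau(t)\big(R_t^\top\nabla U-\Div R_t\big).
\end{equation}
If $F_h\ge T\circ F_0$ and $\Theta_t\le0$ for all $t$, then $\pi_h\preceq\mu$. If $F_h\le T\circ F_0$ and $\Theta_t\ge0$ for all $t$, then $\mu\preceq\pi_h$.
\end{proposition}

\begin{proof}
Let $\xi$ be a standard Gaussian vector independent of $Y$, and put $X_t=F_t(Y)+\sqrt{2\tau(t)}\,\xi$. For smooth bounded $f$ with bounded derivatives,
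\[
\frac d{dt}\E f(X_t)=\E\big[\nabla f(X_t)\cdot\dot F_t(Y)+\dot\tau(t)\Delta f(X_t)\big].
\]
Regard $X_t$ as a function of $Y=y$, with $\xi$ fixed. The chain rule gives
\[
(\partial_{ii}f)(X_t)=\sum_j(R_t)_{ji}\,\partial_{y_j}\big[(\partial_if)(X_t)\big].
\]
Integrating by parts against $e^{-U(y)}$, we obtain
\[
\E\,\partial_{ii}f(X_t)=\E\Big[\partial_if(X_t)\sum_j\big((R_t)_{ji}\partial_jU-\partial_j(R_t)_{ji}\big)(Y)\Big].
\]
The growth assumptions justify both steps. Hence
\[
\frac d{dt}\E f(X_t)=\E\big[\nabla f(X_t)\cdot\Theta_t(Y)\big].
\]
If $f$ is nondecreasing, the first pair of hypotheses gives $\langle\mu P,f\rangle\le\E f(X_h)\le\E f(X_0)=\langle\mu,f\rangle$. Thus $\mu P\preceq\mu$, and Lemma \ref{le:monotone} applies. Under the second pair of hypotheses all inequalities are reversed.
\end{proof}

\section{Proof of the comparison theorem}\label{se:comparison}

\subsection{The general case}

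Let $h\le a/(1440\beta^2)$ and $\epsilon=\pm48\beta^2h$. Then $|\epsilon|\le a/30$, and $h\le1/(120\beta)$ because $a\le\beta$. Apply Proposition \ref{pr:criterion} with
\[
U=V-\epsilon\Psi,\qquad F_t(y)=y-t\nabla V(y),\qquad\tau(t)=t .
\]
Here $F_h=T\circ F_0$, the matrix $R_t=(I-t\nabla^2V)^{-1}$ is symmetric, and
\begin{equation}\label{eq:Theta1}
\Theta_t=(R_t-I)\nabla V-\Div R_t-\epsilon R_t\nabla\Psi .
\end{equation}
The Neumann series and \eqref{eq:weights} give
\[
\abs(R_t-I)\,w\le\sum_{k\ge1}(tK)^kw\le4\beta h\,w .
\]
Consequently,
\[
\abs\big((R_t-I)\nabla V\big)\le20\beta^2h\,w,\qquad R_t\nabla\Psi\ge(1-60\beta h)w\ge w/2 .
\]
The row and column sums of $\abs(R_t)$ are at most $2$. Thus (F.2) yields
\begin{equation}\label{eq:divR}
|(\Div R_t)_i|=t\,\Big|\sum_{j,k,l}(R_t)_{jk}\,\partial_{jkl}V\,(R_t)_{li}\Big|\le4\beta h .
\end{equation}
The first two terms of \eqref{eq:Theta1} together have absolute value at most $24\beta^2h\,w=|\epsilon|w/2$. Hence $\Theta_t\le0$ for $\epsilon>0$ and $\Theta_t\ge0$ for $\epsilon<0$. This proves the general case of Theorem \ref{th:comparison}. \qed

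\begin{remark}
Third derivatives matter only for the rate. If $V\in C^2$ and the last condition of (F.2) is dropped, the general case holds for small $h$ with $\epsilon=\pm C\sqrt h$. To see this, let $\widetilde V$ be the convolution of $V$ with $N(0,hI)$. Then
\[
|\nabla\widetilde V-\nabla V|_\infty\le\beta\sqrt h,\qquad|\partial_{jl}\widetilde V|\le K_{jl},\qquad|\partial_{jkl}\widetilde V|\le K_{jl}/\sqrt h .
\]
Use $F_t(y)=y-t\nabla\widetilde V(y)\pm t\beta\sqrt h\,\one$. This adds a term of size at most $2\beta\sqrt h$ to \eqref{eq:Theta1}, and the bound in \eqref{eq:divR} becomes $4\beta\sqrt h$.
\end{remark}

\subsection{The bounded-force case}\label{se:bounded}

A constant field can only dominate bounded errors, so we choose an interpolation that treats the Gaussian part of $V$ exactly. For a vector, $O(\eta)$ refers to the supremum norm. For a matrix, it refers to the largest absolute row or column sum. All bounds are uniform in $y$ and $t$.

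Write $G=\nabla W$, so that $\nabla V(y)=y+G(y)$. Take
\begin{equation}\label{eq:ansatz}
U=V+U_1,\qquad F_t(y)=\lambda(1-t)\big(y+\Gamma_t(y)\big),\qquad\tau(t)=\lambda^2(t-t^2/2),
\end{equation}
where $\nabla\Gamma_t=O(h)$. The definition of $\lambda$ gives $\tau(h)=h$. For small $h$, the matrix $N=(I+\nabla\Gamma_t)^{-1}$ equals $I+O(h)$, and so $N^\top\one\ge\one/2$.

We have $\dot\tau R_t=\lambda N$ and $N^\top=I-N^\top\nabla\Gamma_t^\top$. Substituting in \eqref{eq:velocity} gives
\begin{equation}\label{eq:Theta2}
\lambda^{-1}\Theta_t=\big[(1-t)\dot\Gamma_t-\Gamma_t+G\big]-N^\top\nabla\Gamma_t^\top\nabla V-\Div N+N^\top\nabla U_1,
\end{equation}
where
\begin{equation}\label{eq:divN}
-(\Div N)_i=\sum_{j,k,l}N_{jk}\,\partial_{jl}(\Gamma_t)_k\,N_{li}.
\end{equation}

To prove the theorem, choose
\[
U_1(y)=-\epsilon\sum_iy_i,\qquad\Gamma_t(y)=-\frac{t}{\lambda(1-h)}\,G(\lambda y).
\]
Then $F_0(y)=\lambda y$ and $F_h=T\circ F_0$. By (F.4),
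\[
|G(\lambda y)-G(y)|_\infty\le\int_1^\lambda|\nabla^2W(sy)y|_\infty\,ds=O(h),
\]
so the bracket in \eqref{eq:Theta2} is $O(h)$. Next,
\[
\nabla\Gamma_t^\top\nabla V=-\frac t{1-h}\nabla^2W(\lambda y)\big(y+G(y)\big)=O(h)
\]
by (F.2--4). Finally, $\Div N=O(h)$ by \eqref{eq:divN} and (F.2). Thus $\lambda^{-1}\Theta_t=-\epsilon N^\top\one+O(h)$, with an error independent of $\epsilon$. Taking $\epsilon=\pm C_0h$ with $C_0$ large gives the required signs, and Proposition \ref{pr:criterion} completes the proof. We decrease $h^*$ if necessary so that $C_0h^*\le1$. \qed

\section{Proof of the marginal bounds}\label{se:marginals}

\subsection{The Wasserstein bound in Theorem \ref{th:marginals}}

Let $\epsilon=C_0h$. By Theorem \ref{th:comparison} and (O.2), both $\Law(X/\lambda)$ and $\pi$ lie between $\mu_{-\epsilon}$ and $\mu_\epsilon$. By (O.1) and gluing, there are $X\sim\pi_h$, $Y\sim\pi$ and $Z\sim\mu_\epsilon$ with $X/\lambda\le Z$ and $Y\le Z$. For nondecreasing $f:\R\to\R$ of polynomial growth,
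\begin{equation}\label{eq:coupling}
\E|f(X_i/\lambda)-f(Y_i)|\le\E\big[2f(Z_i)-f(X_i/\lambda)-f(Y_i)\big]\le2\langle\mu_\epsilon-\mu_{-\epsilon},f(x_i)\rangle .
\end{equation}
The squares of the positive and negative parts of $x_i$ are monotone functions. Hence Lemma \ref{le:weights} gives
\begin{equation}\label{eq:moments}
\E X_i^2\le\lambda^2\langle\mu_\epsilon+\mu_{-\epsilon},x_i^2\rangle\le C .
\end{equation}
Now take $f=\varphi$. Since $|\varphi(s)-\varphi(t)|\ge|s-t|+\frac12|s-t|^2$ and $\lambda-1=O(h)$, we obtain
\begin{equation}\label{eq:close}
\E|X_i-Y_i|+\E|X_i-Y_i|^2\le C\big(h+\omega_i(\epsilon)\big),\qquad i\in[n].
\end{equation}
Sum over $i\in u$, and use $Q\ge I/2$ and $\omega_j\ge0$. This gives the bound on $W_1$.

\subsection{The entropy bound in Theorem \ref{th:marginals}}

Let $(X_0,Y_0)$ be the coupling just constructed, and write coordinates as superscripts. Let $B$ be an independent Brownian motion, put $t_-=h\lfloor t/h\rfloor$, and define
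\[
dX_t=-\nabla V(X_{t_-})\,dt+\sqrt2\,dB_t .
\]
Then $X_{kh}\sim\pi_h$ for all $k$. By \eqref{eq:weights} and \eqref{eq:moments}, $\E|X_t^i-X^i_{t_-}|^2\le Ch$.

Fix a multiple $t_0\in[1,2]$ of $h$. We steer only the coordinates in $u$, by setting
\begin{align*}
Y_t^i&=X_t^i+(1-t/t_0)(Y_0^i-X_0^i),&&i\in u,\\
dY_t^i&=-\partial_iV(Y_t)\,dt+\sqrt2\,dB_t^i,&&i\notin u .
\end{align*}
Let $e_i(t)=\E|X_t^i-Y_t^i|^2$. By (F.2) and Cauchy--Schwarz,
\begin{equation}\label{eq:driftdiff}
\E|\partial_iV(Y_t)-\partial_iV(X_{t_-})|^2\le C\big(h+(Ke(t))_i\big).
\end{equation}
Use this for $i\notin u$, and use $e_i(t)\le e_i(0)$ for $i\in u$. For $t\le t_0$ we get
\[
e(t)\le C\Big(e(0)+h\one+\int_0^tKe(s)\,ds\Big).
\]
Comparison of power series shows that $\exp(cK)\le2\exp(2c\beta)\,Q$ for $c\ge0$. Iterating the integral inequality therefore gives
\begin{equation}\label{eq:gronwall}
e(t)\le C\big(Qe(0)+h\one\big).
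\end{equation}

The process $Y$ solves $dY_t=(\alpha_t-\nabla V(Y_t))\,dt+\sqrt2\,dB_t$. Here the adapted drift $\alpha_t$ vanishes outside $u$, and
\[
\alpha_t^i=\partial_iV(Y_t)-\partial_iV(X_{t_-})-(Y_0^i-X_0^i)/t_0,\qquad i\in u .
\]
Without $\alpha$, this would be the stationary Langevin diffusion. Moreover, $Y_{t_0}^u=X_{t_0}^u\sim\pi_h^u$. Girsanov's entropy bound and data processing give
\[
H(\pi_h^u\,|\,\pi^u)\le\frac14\int_0^{t_0}\E|\alpha_t|^2\,dt\le C\sum_{i\in u}\big(h+(Qe(0))_i\big).
\]
The last step uses \eqref{eq:driftdiff}, \eqref{eq:gronwall} and $KQ\le2\beta Q$. Inserting \eqref{eq:close} proves Theorem \ref{th:marginals}. \qed

\subsection{Generic fields, Theorem \ref{th:generic}}

After replacing $(\beta,K)$ by $(\beta+1,K+I)$, the potentials $V-b\sum_ix_i$ with $|b|\le1$ satisfy our assumptions with common constants. They also share the same $Q$ and $\Psi$.

For (i), define
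\[
\Lambda(b)=\sum_{i\in u}\sum_jQ_{ij}\langle\pi[b],\varphi(x_j)\rangle,\qquad|b|\le2 .
\]
This function is smooth, and it is nondecreasing by (O.2). Lemma \ref{le:weights} gives $\int_{-2}^2\Lambda'\le C|u|$. By the weak-type Hardy--Littlewood maximal inequality, all $b\in[-1,1]$ outside a set of measure at most $\delta$ satisfy
\[
\sup_{0<\epsilon\le1}\frac{\Lambda(b+\epsilon)-\Lambda(b-\epsilon)}{2\epsilon}\le\frac{C|u|}\delta .
\]
Theorem \ref{th:marginals} bounds the bias at $b$ by $C\big(h|u|+\Lambda(b+C_0h)-\Lambda(b-C_0h)\big)$. This proves (i).

For (ii), both $\pi[b]$ and $\pi_h[b]$ are invariant under the permutation group. Averaging an optimal coupling over the group gives
\[
W_1(\pi_h^u[b],\pi^u[b])\le\frac{|u|}nW_1(\pi_h[b],\pi[b]).
\]
Let $p(b,s)=\log\int\exp(-V+b\sum_ix_i+s\Psi)\,dx$ and $\epsilon=C_0h$. Applying \eqref{eq:coupling} in the general case, with $f$ the identity, yields
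\begin{equation}\label{eq:pressure}
W_1(\pi_h[b],\pi[b])\le2\,\partial_bp(b,\epsilon)-2\,\partial_bp(b,-\epsilon).
\end{equation}
By Lemma \ref{le:weights}, $|\partial_sp|\le Cn$ for $|b|\le1$ and $|s|\le\epsilon$. Integrating \eqref{eq:pressure} over $b$ proves the first assertion.

For the second, convexity of $p$ in $b$ gives
\[
\partial_bp(0,\epsilon)\le\frac{p(\delta,\epsilon)-p(0,\epsilon)}\delta\le\frac{p(\delta,0)-p(0,0)+Cn\epsilon}\delta\le n\,m(\delta)+\frac{Cn\epsilon}\delta .
\]
Likewise $\partial_bp(0,-\epsilon)\ge n\,m(-\delta)-Cn\epsilon/\delta$. Insert both bounds in \eqref{eq:pressure}. \qed

\section{Proofs in the Ising case}\label{se:Ising}

Constants now depend on $(J,D,g,r)$ unless stated otherwise. We use three facts about ferromagnetic Ising models with vertex-dependent fields; see \cite[Chapter 3]{FV} and \cite{GHS}.
\begin{itemize}
\item FKG: Spin covariances are nonnegative, and the law is stochastically nondecreasing in the fields.
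\item Griffiths: For nonnegative fields, the magnetizations are nonnegative and nondecreasing in the couplings.
\item GHS: For nonnegative fields, all second derivatives of a magnetization with respect to the fields are nonpositive.
\end{itemize}
In particular, $m_v$ is concave on $[0,\infty)$ with values in $[0,1]$. Hence
\begin{equation}\label{eq:GHS}
0\le m_v'(t)\le1/t,\qquad t>0 .
\end{equation}

\subsection{The upper bound, Theorem \ref{th:Ising}(i)}\label{se:upper}

For $|b|,|b'|\le1$, tilt the joint law of $(\sigma,x)$ by
\begin{equation}\label{eq:tilt}
\exp\Big(b\sum_ix_i-b'\sum_vr''(x_v)\Big).
\end{equation}
Integrating out $x$ shows that $\sigma$ is still an Ising model with coupling $J$. Its field at $v$ is $g+\theta_v$, where
\begin{equation}\label{eq:theta}
\theta_v=b\sqrt J\deg(v)+\frac12\log\frac{\langle q_+,e^{bs-b'r''(s)}\rangle}{\langle q_-,e^{bs-b'r''(s)}\rangle}.
\end{equation}
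The conditional means of $x_i$ and $\varphi(x_i)$ given $\sigma$ are bounded functions of at most two spins. The tilt changes them by $O(|b|+|b'|)$.

Take $b=\pm C_0h$ and $b'=0$, so that $|\theta_v|\le Ch$. Both tilted spin laws lie between the Ising laws in the uniform fields $g\pm Ch$. Coupling them as in \eqref{eq:coupling} gives
\[
\omega_i(C_0h)\le Ch+C\max_v\big[m_v(g+Ch)-m_v(g-Ch)\big].
\]
Now apply Theorem \ref{th:marginals} in the bounded-force case. The assertion for $g\neq0$ follows from \eqref{eq:GHS}, since $m_v$ is odd. \qed

\subsection{A second-order comparison}

For the lower bound we must identify the term of order $h$ that Theorem \ref{th:comparison} only estimates.

\begin{proposition}\label{pr:second}
Let $V$ be given by \eqref{eq:Ising}, and let $S(y)=\lambda(y+\frac h4G(y))$, with $\lambda$ and $G=\nabla W$ as in Section \ref{se:bounded}. There are $C_1,h^*>0$ such that, for $h\le h^*$, the following holds. If $Y$ has law
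\[
\nu\propto\exp\Big(-V-\frac h4\Delta W-C_1h^2\sum_iy_i\Big),
\]
then $\Law(S(Y))\preceq\pi_h$.
\end{proposition}

\begin{proof}
We first set up the error estimates. Write $W=\sum_mf_m(\ell_m)$, where the $\ell_m$ are the linear forms $x_v$ and $z_v$. Each $f_m'$ is bounded and each $f_m''$ is a Schwartz function. Each form involves at most $D+1$ coordinates, and each coordinate occurs in two forms.

For a vector field $\Gamma$, write $\Gamma=O_*(\eta)$ if $\Gamma=\sum_m\gamma_m\nabla\ell_m$ with
\[
|\gamma_m|+(1+|\ell_m|)|\nabla\gamma_m|+|\nabla^2\gamma_m|\le C\eta,
\]
where $\gamma_m$ depends only on coordinates of forms that share a coordinate with $\ell_m$. Since $\nabla\Gamma^\top y=\sum_m\ell_m(y)\nabla\gamma_m$ and the degrees are bounded, $\Gamma=O_*(\eta)$ implies that
\begin{equation}\label{eq:Ostar}
\Gamma,\qquad\nabla\Gamma,\qquad\nabla\Gamma^\top\nabla V,\qquad\max_l\sum_{j,k}|\partial_{jl}\Gamma_k|\qquad\text{are all }O(\eta).
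\end{equation}

Set $G_1=\nabla^2W\,\nabla V$ and $G_2=\nabla\Delta W$. Also set $p_m=\ell_m(G(y))$, which is bounded together with its derivatives. The coefficients $\gamma_m$ of $G$, $G_1$ and $G_2$ are respectively
\[
f_m'(\ell_m),\qquad f_m''(\ell_m)(\ell_m+p_m),\qquad|\nabla\ell_m|^2f_m'''(\ell_m).
\]
Thus all three fields are $O_*(1)$.

The coefficient of $G\circ S$ is $\chi_m(h,\ell_m,p_m)$, where
\[
\chi_m(h,s,p)=f_m'\big((1-h/2)^{-1/2}(s+hp/4)\big).
\]
For $h\in[0,1]$ and bounded $p$, every derivative of $\chi_m$ of positive order is $O((1+|s|)^{-1})$, because $f_m''$ is Schwartz. Also $\partial_h\chi_m(0,s,p)=f_m''(s)(s+p)/4$. Taylor's formula in $h$ therefore gives
\begin{equation}\label{eq:GS}
G\circ S=G+\frac h4G_1+O_*(h^2).
\end{equation}

Now use \eqref{eq:ansatz} with $U_1=\frac h4\Delta W+C_1h^2\sum_iy_i$ and
\[
\Gamma_t=\frac h4G-\frac t{\lambda(1-h)}\,G\circ S+\frac{t(h-t)}2\,(2G+G_1-G_2).
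\]
The last term vanishes at both endpoints, so $F_0=S$ and $F_h=T\circ S$. From \eqref{eq:GS} and $1/(\lambda(1-h))=1+3h/4+O(h^2)$, we get
\begin{align*}
\Gamma_t&=\Big(\frac h4-t\Big)G+O_*(h^2),\\
\dot\Gamma_t&=-\Big(1+\frac{3h}4\Big)G-\frac h4G_1+\Big(\frac h2-t\Big)(2G+G_1-G_2)+O(h^2).
\end{align*}
By \eqref{eq:Ostar}, \eqref{eq:divN} and $N=I+O(h)$, the four terms of \eqref{eq:Theta2} are
\begin{align*}
(1-t)\dot\Gamma_t-\Gamma_t+G&=\Big(\frac h4-t\Big)G_1-\Big(\frac h2-t\Big)G_2+O(h^2),\\
-N^\top\nabla\Gamma_t^\top\nabla V&=-\Big(\frac h4-t\Big)G_1+O(h^2),\\
-\Div N&=\Big(\frac h4-t\Big)G_2+O(h^2),\\
N^\top\nabla U_1&=\frac h4G_2+C_1h^2N^\top\one+O(h^2).
\end{align*}
The terms in $G_1$ and $G_2$ cancel, and the errors do not depend on $C_1$. Since $N^\top\one\ge\one/2$, we have $\Theta_t\ge0$ for large $C_1$. Proposition \ref{pr:criterion} concludes the proof.
\end{proof}

\subsection{The lower bound, Theorem \ref{th:Ising}(ii)}

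From \eqref{eq:Ising},
\[
\Delta W=\sum_vr''(x_v)-\sum_v|\nabla z_v|^2\sech^2(g+\kappa+z_v).
\]
The partial derivatives of the second sum are bounded by a constant $c_1$ that depends only on $(J,D)$. It is important that $c_1$ does not depend on $r$.

Put $c_2=1+c_1/4$. Let $\nu'$ be the tilt of $\pi$ by \eqref{eq:tilt} with $b=-c_2h$ and $b'=h/4$. If $C_1h\le1$, then $d\nu/d\nu'$ is nondecreasing. The potential of $\nu'$ has the same off-diagonal second derivatives as $V$, so $\nu'\preceq\nu$ by (O.2). Both $G_v$ and $\langle\nu',x_v\rangle$ are bounded. Proposition \ref{pr:second} therefore gives
\begin{equation}\label{eq:lower1}
\langle\pi_h,x_v\rangle\ge\lambda\langle\nu,x_v\rangle-Ch\ge\langle\nu',x_v\rangle-Ch .
\end{equation}

By \eqref{eq:theta}, the spins underlying $\nu'$ feel the additional field
\begin{equation}\label{eq:theta2}
\theta_v=h\Big[\frac18\langle q_--q_+,r''\rangle-c_2\sqrt J\deg(v)-c_2c_3\Big]+O(h^2),\qquad c_3=\frac12\langle q_+-q_-,s\rangle .
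\end{equation}
We have $c_3>0$ because $q_+/q_-$ is strictly increasing. Also $c_3$ is at most an absolute constant, because $|r|\le1$.

We now choose $r$ to make the first term in the bracket large. Fix a nonzero $\zeta\in C_c^\infty((-\infty,0))$ with $|\zeta|\le1$, and let $r(s)=k^{-1/2}\zeta(s)\sin(ks)$ with $k\ge1$. Integration by parts gives
\[
\langle q_\pm,r''\rangle=\langle q_\pm,(r')^2+(s\mp1)r'\rangle .
\]
As $k\to\infty$, we have $r\to0$ uniformly and $r'=k^{1/2}\zeta\cos(ks)+O(k^{-1/2})$. By the Riemann--Lebesgue lemma,
\[
\frac1k\langle q_--q_+,r''\rangle\longrightarrow\frac1{2\sqrt{2\pi}}\int\zeta(s)^2\big(e^{-(s+1)^2/2}-e^{-(s-1)^2/2}\big)\,ds>0 .
\]
Fix $k=k(J,D)$ so large that the bracket in \eqref{eq:theta2} is at least $2$. Then choose $h^*$ so small that $\theta_v\ge h$ at every vertex.

By FKG, the tilted mean of $\sigma_v$ is at least $m_v(g+h)$. Before tilting, $\E[x_v\,|\,\sigma]$ equals a constant plus $c_3\sigma_v$, and the tilt changes it by $O(h)$. Hence
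\[
\langle\nu'-\pi,x_v\rangle\ge c_3\big[m_v(g+h)-m_v(g)\big]-Ch .
\]
Together with \eqref{eq:lower1}, this proves (ii). \qed

\subsection{The phase diagram, Corollary \ref{co:lattice}}

Let $b>0$. By Griffiths' inequality, $m_v(b)\le M(b)$ for every box and every vertex. The magnetization at the origin increases to $M(b)$ as $L\to\infty$; boundary conditions do not affect this limit in a nonzero field \cite[Chapter 3]{FV}. Also $M(h)\ge\tanh h$, and concavity gives $M(Ch)\le CM(h)$ for $C\ge1$. Since $m_v$ is odd, the two parts of Theorem \ref{th:Ising} give the stated bounds on $\mathcal B(h)$.

The remaining assertions follow from known results on $M$. For $J<J_c$ the susceptibility is finite \cite{ABF}, so $M(h)=O(h)$ by concavity. At $J=J_c$:
\begin{itemize}
\item $M(h)\asymp h^{1/15}$ for $d=2$ \cite[Theorem 1.1]{CGN};
\item $M(0+)=0$ for $d=3$ \cite{ADS};
\item $M(h)=h^{1/3+o(1)}$ for $d\ge4$ \cite{AF}.
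\end{itemize}
For $J>J_c$, we have $M(0+)>0$ by the definition of $J_c$. \qed

\begin{remark}\label{re:nh}
Let $g=0$, let $r$ be as in Theorem \ref{th:Ising}(ii), and put $\Sigma=|\sum_v\sigma_v|$. Suppose a family of graphs has long-range order, meaning that $\E\Sigma^2\ge c|\V|^2$. Increasing functions of $\Sigma$ are nonnegatively correlated, and $\tanh$ is concave on $[0,\infty)$. Therefore
\[
\sum_vm_v(h)=\frac{\E[\Sigma\sinh h\Sigma]}{\E\cosh h\Sigma}\ge\E[\Sigma\tanh h\Sigma]\ge c|\V|\tanh(h|\V|).
\]
On the other hand, $m_v(b)\le b|\V|$ for $b\ge0$. By Theorem \ref{th:Ising}, the largest one-coordinate bias in $W_1$ has exact order $\min(1,nh)$ for large $n$ and small $h$.
\end{remark}

\subsection{The number of iterations, Theorem \ref{th:dynamic}}

For $\A\subset\V$, condition the spins outside $\A$ to equal $+1$. The resulting target $\pi_\A$ has potential
\[
V_\A(x)=\frac{|x|^2}2-\sum_{v\in\A}\log\cosh(g+z_v)-\sum_{v\notin\A}z_v .
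\]
Let $T_\A$, $P_\A$ and $\pi_{\A,h}$ be the corresponding map, kernel and stationary law. These potentials satisfy (F.1--4) uniformly in $\A$. The frozen spins act as nonnegative fields, so \eqref{eq:GHS} and Section \ref{se:upper} still apply. Hence
\begin{equation}\label{eq:frozen}
W_1(\pi_{\A,h}^u,\pi_\A^u)\le Ch|u|\qquad\text{for all }\A\text{ and }u .
\end{equation}

Since $\tanh\le1$, we have $T\le T_\A\le T_\emptyset$. The initial law $\rho_0$ is invariant for $P_\emptyset$, so $\rho_0P\preceq\rho_0$. Lemma \ref{le:monotone} and induction give
\begin{equation}\label{eq:dyn}
\pi_h\preceq\rho_k\preceq\rho_0P_\A^k .
\end{equation}
In particular, $W_1(\rho_k^u,\pi_h^u)\le\sum_{i\in u}\langle\rho_k-\pi_h,x_i\rangle$. By \eqref{eq:frozen} with $\A=\V$, it remains to bound each summand by $Ch$.

Fix $i$, and let $\mathcal O$ be the set of one or two vertices whose spins determine the conditional law of $x_i$. Let $\A_j$ be the set of vertices within distance $j$ of $\mathcal O$, and $\partial\A_j$ the set of those at distance exactly $j$. We estimate the effect of freezing with a GHS argument, in the spirit of \cite{DM}.

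Freezing the spins outside $\A_j$ adds a field of at most $JD$ on $\partial\A_j$. By Griffiths' inequality and FKG, the resulting magnetization $m_o^{\A_j}$ at $o\in\mathcal O$ is at most that of the full graph with an extra field $JD$ on $\partial\A_j$. By GHS,
\[
m_o^{\A_j}-m_o(g)\le JD\sum_{v\in\partial\A_j}\Cov(\sigma_o,\sigma_v).
\]
The right-hand sides are nonnegative, and their sum over $j\ge0$ is at most $JD\,m_o'(g)\le JD/g$. Thus some integer $j\in[0,1/h]$ satisfies
\[
\sum_{o\in\mathcal O}\big(m_o^{\A_j}-m_o(g)\big)\le2JDh/g .
\]
For $\A=\A_j$ this gives $\langle\pi_\A-\pi,x_i\rangle\le Ch$. By \eqref{eq:frozen}, also $\langle\pi_{\A,h}-\pi_h,x_i\rangle\le Ch$.

Under $P_\A$, the coordinates indexed by $\A$ and by the edges meeting $\A$ form an autonomous chain, which includes $x_i$. Since $j\le1/h$, only finitely many such chains arise for fixed $(J,D,g,h)$, up to relabeling. Lemma \ref{le:monotone} applies to each of them. Hence there is $k_0=k_0(J,D,g,h)$ such that $\langle\rho_0P_\A^k-\pi_{\A,h},x_i\rangle\le h$ for all $k\ge k_0$. By \eqref{eq:dyn}, $\langle\rho_k-\pi_h,x_i\rangle\le Ch$ for these $k$, as required. \qed

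\begin{thebibliography}{99}

\bibitem{ABF} M. Aizenman, D. J. Barsky, and R. Fern\'andez, \emph{The phase transition in a general class of Ising-type models is sharp}, J. Stat. Phys. \textbf{47} (1987).

\bibitem{ADS} M. Aizenman, H. Duminil-Copin, and V. Sidoravicius, \emph{Random currents and continuity of Ising model's spontaneous magnetization}, Comm. Math. Phys. \textbf{334} (2015).

\bibitem{AF} M. Aizenman and R. Fern\'andez, \emph{On the critical behavior of the magnetization in high-dimensional Ising models}, J. Stat. Phys. \textbf{44} (1986).

\bibitem{AC} J. M. Altschuler and S. Chewi, \emph{Shifted composition I: Harnack and reverse transport inequalities}, IEEE Trans. Inform. Theory \textbf{71} (2025).

\bibitem{ATW} M. Arnaudon, A. Thalmaier, and F.-Y. Wang, \emph{Harnack inequality and heat kernel estimates on manifolds with curvature unbounded below}, Bull. Sci. Math. \textbf{130} (2006).

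\bibitem{BS} G. Barles and P. E. Souganidis, \emph{Convergence of approximation schemes for fully nonlinear second order equations}, Asymptotic Anal. \textbf{4} (1991).

\bibitem{Batrouni} G. G. Batrouni, G. R. Katz, A. S. Kronfeld, G. P. Lepage, B. Svetitsky, and K. G. Wilson, \emph{Langevin simulations of lattice field theories}, Phys. Rev. D \textbf{32} (1985).

\bibitem{CGN} F. Camia, C. Garban, and C. M. Newman, \emph{The Ising magnetization exponent on $\Z^2$ is $1/15$}, Probab. Theory Related Fields \textbf{160} (2014).

\bibitem{CCNW} Yifan Chen, X. Cheng, J. Niles-Weed, and J. Weare, \emph{Convergence of unadjusted Langevin in high dimensions: Delocalization of bias}, arXiv:2408.13115.

\bibitem{CCNW2} Yifan Chen, X. Cheng, J. Niles-Weed, and J. Weare, \emph{Delocalization of bias in unadjusted Hamiltonian Monte Carlo and underdamped Langevin}, arXiv:2607.15208.

\bibitem{CPW} Yuansi Chen, F. Pedrotti, and P. A. Whalley, \emph{Dimension-free regimes for unadjusted Langevin in ridge-separable models: A subspace robust Wasserstein analysis}, arXiv:2610.31431.

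\bibitem{DM} A. Dembo and A. Montanari, \emph{Ising models on locally tree-like graphs}, Ann. Appl. Probab. \textbf{20} (2010).

\bibitem{DE} A. Durmus and A. Eberle, \emph{Asymptotic bias of inexact Markov chain Monte Carlo methods in high dimension}, Ann. Appl. Probab. \textbf{34} (2024).

\bibitem{FV} S. Friedli and Y. Velenik, \emph{Statistical mechanics of lattice systems}, Cambridge University Press, 2017.

\bibitem{GHS} R. B. Griffiths, C. A. Hurst, and S. Sherman, \emph{Concavity of magnetization of an Ising ferromagnet in a positive external field}, J. Math. Phys. \textbf{11} (1970).

\bibitem{KKO} T. Kamae, U. Krengel, and G. L. O'Brien, \emph{Stochastic inequalities on partially ordered spaces}, Ann. Probab. \textbf{5} (1977).

\bibitem{KR} S. Karlin and Y. Rinott, \emph{Classes of orderings of measures and related correlation inequalities. I}, J. Multivariate Anal. \textbf{10} (1980).

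\bibitem{LZ} D. Lacker and F. Zhou, \emph{A hierarchical entropy method for the delocalization of bias in high-dimensional Langevin Monte Carlo}, arXiv:2509.08619.

\bibitem{Liggett} T. M. Liggett, \emph{Interacting particle systems}, Springer, 1985.

\bibitem{MT} S. Meyn and R. L. Tweedie, \emph{Markov chains and stochastic stability}, 2nd ed., Cambridge University Press, 2009.

\bibitem{MFWB} W. Mou, N. Flammarion, M. J. Wainwright, and P. L. Bartlett, \emph{Improved bounds for discretization of Langevin diffusions: Near-optimal rates without convexity}, Bernoulli \textbf{28} (2022).

\bibitem{PW} F. Pedrotti and P. A. Whalley, \emph{Wasserstein mixing time of the unadjusted Langevin algorithm}, arXiv:2608.02430.

\bibitem{TT} D. Talay and L. Tubaro, \emph{Expansion of the global error for numerical schemes solving stochastic differential equations}, Stochastic Anal. Appl. \textbf{8} (1990).

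\bibitem{VW} S. Vempala and A. Wibisono, \emph{Rapid convergence of the unadjusted Langevin algorithm: Isoperimetry suffices}, Adv. Neural Inf. Process. Syst. \textbf{32} (2019).

\bibitem{ZGSS} Y. Zhang, Z. Ghahramani, A. Storkey, and C. Sutton, \emph{Continuous relaxations for discrete Hamiltonian Monte Carlo}, Adv. Neural Inf. Process. Syst. \textbf{25} (2012).

\end{thebibliography}

\end{document}
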